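\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Rad}{R_{\mathrm{ad}}}

\title{Optimal estimation of the residual dependence index\\ with unnamed and drifting marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual dependence index $\eta$ is estimated after the marginal distributions have been standardised. This paper determines what the standardisation costs when the marginals are unknown and change from one observation to the next. Their cumulative hazards are only assumed to be H\"older continuous in time, with exponent $s$. Let $\tau$ be the second order parameter of the copula and put $\rho=1/(4s)-1$. For $0<\eta<1$ the minimax rate is $n^{-1/R}$, up to a logarithmic factor, where
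\[
R=2+\max\{1/\tau,\ \eta/\tau+\rho,\ 2\rho\}.
\]
Above a critical smoothness, which is always less than $1/4$, the drift costs nothing: rank-based versions of the Hill and gradient estimators have the same limit law as with known marginals. We also find the best rate compatible with optimal data-driven threshold selection. It equals the minimax rate if $\eta\le1/2$. If $\eta>1/2$ and $s$ is subcritical, it is slower by a power of $n$. The proofs rest on an invariance principle that recovers the unobserved tail empirical process from ranks, and on a construction in which marginal drift imitates second order bias.
\end{abstract}

{\small\noindent\textbf{KEY WORDS AND PHRASES:} Asymptotic independence, empirical processes, extreme value theory, minimax rate, non-stationarity, ranks, tail dependence coefficient, threshold selection}

\section{Introduction}

Compound extremes, such as heavy rainfall at two gauges on the same day, are often asymptotically independent. The association that remains is measured by the residual dependence index $\eta\in(0,1]$ of \citet{LT96}. This index is a property of the copula, so one would like to estimate it without naming the marginal distributions. \citet{IBNW} pursue this aim for identically distributed data. They introduce a class of gradient estimators and study how the marginal standardisation affects bias and threshold selection.

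The records to which these methods are applied span decades, and their marginals move with the season and the climate. In their rainfall study, \citet{IBNW} retain one month of each of 68 years and treat the resulting data as identically distributed. Another common course is to fit a model for the trend and proceed as though the fitted marginals were exact; see the review in \citet{MBW}. We ask how well $\eta$ can be estimated when the marginals are neither constant nor modelled.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent pairs with continuous marginal distribution functions $F_{1i},F_{2i}$, which may depend on $n$. The unobserved pairs
\[
U_i:=1-F_{1i}(X_i),\qquad V_i:=1-F_{2i}(Y_i)
\]
have a common distribution function $D$, which we call the copula. Its diagonal $q(u):=D(u,u)$ is regularly varying at zero with index $\kappa=1/\eta$. At level $u$ we write
\begin{equation}\label{counts}
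N(u):=\sum_{i=1}^n\one\{U_i\vee V_i\le u\},\qquad k:=nu,\qquad r:=nq(u),\qquad L:=\log n .
\end{equation}
Thus $k$ and $r$ are the expected numbers of marginal and of joint exceedances.

\subsection{Background}

With known marginals, $\eta$ is the extreme value index of $1/(U_i\vee V_i)$. The benchmark is then the rate $n^{-\tau/(1+2\tau)}$ of \citet{HW84}, where $\tau>0$ is the second order parameter. Choosing the threshold without knowledge of $\tau$ costs only a power of $\log\log n$ \citep{CK15,BT15}. Rank-based inference with unknown but constant marginals is developed in \citet{Peng99}, \citet{DDFH}, \citet{LEV} and \citet{IBNW}. As the last paper stresses, asymptotic independence makes the number of joint exceedances \emph{ultra-intermediate}: $r\ll k\ll n$. The sample therefore holds much more information on the marginal tails than on the joint tail. Our results measure how much marginal drift this surplus can absorb.

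Drift cannot simply be ignored. Let $X_i$ and $Y_i$ be independent exponential variables with rates $1+i/n$ and $2-i/n$, so that $\eta=1/2$. As $n\to\infty$, the pooled distribution converges to one with marginal tails $\sim e^{-x}/x$ and joint tail $e^{-3x}$. Its index is $1/3$.

\citet{EZ24} and \citet{HH24} estimate tail copulas when the marginal tails change by asymptotically proportional factors, and \citet{Drees23} studies a changing spectral measure. These objects are degenerate under asymptotic independence and do not determine $\eta$. \citet{GGHQ} estimate a conditional $\eta$ at one covariate value, at the slower rate of local smoothing. \citet{PS18} show that a constant conditional copula can be estimated as if the conditional marginals were known. Their result needs marginals with more than three derivatives and excludes the tails. We know of no earlier minimax theory for $\eta$ under changing marginals.

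\subsection{Our contribution}

Let $s\in(0,1]$ be the H\"older exponent of the drift, as defined in \eqref{drift}, and put
\begin{equation}\label{critical}
\rho:=\frac1{4s}-1,\qquad \frac1{s_\star}:=4+\frac{\min\{4(1-\eta),\,2\}}{\tau}.
\end{equation}
We obtain three results for $\eta<1$.

\medskip\noindent\textbf{(i)} If $s>s_\star$, the drift has no first order effect. We construct rank-based gradient estimators that are asymptotically equivalent to those computed from the true $(U_i,V_i)$, including at the optimal threshold (Theorem~\ref{thm:clt}). The marginals need not lie in a domain of attraction. If they do, their extreme value indices may vary more roughly than a Brownian path.

\medskip\noindent\textbf{(ii)} The value $s_\star$ is sharp. We determine the minimax rate for all $(\eta,\tau,s)$, up to constants when $s>s_\star$ and up to logarithms otherwise (Theorem~\ref{thm:minimax}). There are two regimes if $\eta\le1/2$ and three if $\eta>1/2$.

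\medskip\noindent\textbf{(iii)} We determine the price of threshold selection (Theorem~\ref{thm:adapt}). If $\eta\le1/2$, one fully data-driven estimator attains all the minimax rates up to logarithms. If $\eta>1/2$ and $s<s_\star$, every estimator that adapts optimally on identically distributed data loses a power of $n$. We identify this power and show that it is attained.

\medskip
Several tools are borrowed. The exponent $4s/(1+4s)$ is that of integral functionals of a density \citep{BR88,BM95}. The truncated Haar expansion of a cubic functional follows \citet{KP96}; see also \citet{RLTV}. The barrier $n^{-2s}$ has the same origin as in variance estimation on a fixed design \citep{WBCL}. The selection rule is a form of the method of \citet{Lep90}. The new steps are the reconstruction of $N(u)$ from ranks and the construction of a drift that changes the apparent value of $\eta$.

\subsection{Organisation of the paper}

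Section~\ref{sec:est} defines the estimators and states their asymptotic normality. Section~\ref{sec:rates} gives the minimax and adaptive rates. The two results on which these rest are stated in Section~\ref{sec:basic}. Section~\ref{sec:proofs} contains all the proofs.

\section{Estimation of the residual dependence index: ten counts replace the marginals}\label{sec:est}

Fix a level $u$ and a target relative accuracy $\eps$. We construct a rank statistic $\widehat N(u,\eps)$ that stands in for $N(u)$. Joint exceedances are counted over ten pairs of rough local thresholds. The errors in these thresholds cannot be estimated accurately one by one, but their moments over time can. We combine the ten counts so that the errors cancel up to third order. Put
\[
\lambda:=\eps^{1/4},\qquad \cT:=\{(t_1,t_2)\in\mathbb N_0^2:\ t_1+t_2\le3\},\qquad M:=k^2\eps^2/L^6,
\]
and let $G=2^J$ be the smallest power of two with $Gu\ge L^6\lambda^{-2}$.

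\medskip\noindent\emph{Local thresholds.} Cut $\{1,\dots,n\}$ into blocks of $6G$ consecutive indices and discard an incomplete last block. Call the odd indices \emph{pilot} and the even ones \emph{working}. In each block, for $p=0,\dots,3$, let $\hat X_p$ be the $\lceil3Gu(1+p\lambda)\rceil$-th largest pilot $X$-value, and define $\hat Y_p$ likewise. Each observation is compared with the thresholds of its own block. For $t\in\cT$ set
\[
S_t:=\sum_{i\text{ working}}\one\{X_i>\hat X_{t_1},\ Y_i>\hat Y_{t_2}\}.
\]

\noindent\emph{Moments.} Group the working indices into $m$ consecutive triples, and label them $(g,\sigma)$ with $1\le g\le m$ and $\sigma\in\mathbb Z/3\mathbb Z$. The true levels of the thresholds, and their moments for $\alpha,t\in\cT$, are
\[
x_{i,p}:=\frac{1-F_{1i}(\hat X_p)}u,\qquad y_{i,p}:=\frac{1-F_{2i}(\hat Y_p)}u,\qquad
\mu_{\alpha,t}:=\frac1{3m}\sum_{i\text{ working}}x_{i,t_1}^{\alpha_1}y_{i,t_2}^{\alpha_2}.
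\]
Given $(\alpha,t)$, let $\xi_{1,i},\xi_{2,i},\xi_{3,i}$ consist of $\alpha_1$ copies of $\one\{X_i>\hat X_{t_1}\}/u$, then $\alpha_2$ copies of $\one\{Y_i>\hat Y_{t_2}\}/u$, and then ones. Write $\xi_l^\sigma:=(\xi_{l,(g,\sigma)})_{g\le m}$. On $\mathbb R^m$, let $\Pi_j$ average over consecutive runs of length $2^j$. Put $\Delta_j:=\Pi_j-\Pi_{j+1}$ for $j<J$ and $\Delta_J:=\Pi_J$, so that $\sum_{j=0}^J\Delta_j$ is the identity. We estimate $\mu_{\alpha,t}$ by
\begin{equation}\label{muhat}
\hat\mu_{\alpha,t}:=\frac1{3m}\sum_\sigma\sum_{(j_1,j_2,j_3)\in\mathcal J}\sum_{g=1}^m\prod_{l=1}^3\bigl(\Delta_{j_l}\xi_l^{\sigma+l}\bigr)_g,
\end{equation}
where $\mathcal J$ is the set of triples in $\{0,\dots,J\}^3$ with $\prod_{l:\,j_l<J}(n/2^{j_l})\le M^2$.

\medskip\noindent\emph{Weights.} Let $\hat w$ be the solution of least Euclidean norm to the problem
\begin{equation}\label{weights}
\text{minimise}\quad\max_{\alpha\in\cT}\Bigl|\sum_{t\in\cT}w_t\hat\mu_{\alpha,t}-1\Bigr|
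\quad\text{subject to}\quad\sum_{t\in\cT}|w_t-\one\{t=0\}|\le\frac1L .
\end{equation}
Compute $\sum_t\hat w_tS_t$, repeat with the roles of the odd and even indices exchanged, and add the two results. The sum is $\widehat N(u,\eps)$. If the construction cannot be carried out, for instance because there is no complete block, we set $\widehat N=0$. Only ranks within blocks are used, and $s$ does not enter.

\medskip
For $a\in\mathbb R$, our version of the gradient estimator is
\begin{equation}\label{gradient}
\hat\eta_a:=\frac{\hat I}{\widehat N(u,\eps)-L^a\widehat N(u/L,\eps)+a\hat I},\qquad
\hat I:=\int_1^L\widehat N(u/x,\eps)\,x^{a-1}\,dx .
\end{equation}
Let $\tilde\eta_a$ be the same expression with $N$ in place of $\widehat N$. It is the gradient estimator of \citet{IBNW}, computed with known standard Pareto marginals at the threshold $1/u$, with relative excesses censored at $L$. The case $a=0$ corresponds to the Hill estimator. For statements about rates, the simpler estimator
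\begin{equation}\label{twolevel}
\hat\kappa(u,\eps):=1\vee\log_2\frac{\widehat N(2u,\eps)}{\widehat N(u,\eps)}
\end{equation}
of $\kappa$ suffices. It is set to $1$ unless both counts are positive.

\subsection{Assumptions}

Let $\Lambda_{ji}:=\min\{-\log(1-F_{ji}),L\}$ be the truncated cumulative hazards. Apart from continuity, our only assumption on the marginals is that, for some $K\ge1$,
\begin{equation}\label{drift}
\sup_x|\Lambda_{ji}(x)-\Lambda_{ji'}(x)|\le KL^2\Bigl(\frac{|i-i'|}n\Bigr)^s,\qquad j=1,2,\quad 1\le i,i'\le n .
\end{equation}
This is invariant under an increasing transformation of either variable.

\begin{example}
Take a parametric family whose cumulative hazard $\Lambda$ has gradient $O(1+\Lambda^2)$ in the parameter, uniformly on a compact convex parameter set. If the parameter follows an $s$-H\"older path in $i/n$, then \eqref{drift} holds. This covers normal and Weibull laws, and generalised Pareto laws with non-negative shape, with all their parameters varying.

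Small values of $s$ also arise from covariates. Suppose the parameter is a Lipschitz function of a covariate on a dyadic grid in $[0,1]^d$. Ordering the observations along a Hilbert curve gives \eqref{drift} with $s=1/d$.
\end{example}

For limit laws we fix $D$ and impose the customary second order condition \citep[cf.][]{DDFH,IBNW}: locally uniformly on $(0,\infty)^2$,
\begin{equation}\label{SO}
\lim_{u\downarrow0}\frac{D(ux,uy)/q(u)-c(x,y)}{A(u)}=\Psi(x,y),\qquad
c(x,x)=x^{1/\eta},\quad\Psi(x,x)=x^{1/\eta}\,\frac{1-x^{\tau/\eta}}{\eta\tau}.
\end{equation}
Here $\tau>0$, the function $|A|$ is regularly varying at zero with index $\tau/\eta$, and $\Psi$ is continuous. We also require $c$ to be $C^4$ near $(1,1)$.

For uniform statements we use a class of Hall--Welsh type. Fix $\eta_0\in(0,1)$ and $\tau>0$, and put $\kappa_0:=1/\eta_0$ and $\delta:=\tau/\eta_0$. We require that, for some $\kappa\in[\kappa_0-1/L,\kappa_0]$ and some function $c$ homogeneous of order $\kappa$,
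\begin{equation}\label{HW}
|D(x,y)-c(x,y)|\le K(x\vee y)^{\kappa+\delta}\ \text{ on }[0,1]^2,\qquad
c(1,1)\ge\frac1K,\qquad\|c\|_{C^4([1/2,3/2]^2)}\le K .
\end{equation}
Let $\cP_n(\eta_0,\tau,s)$ be the set of laws of the sample that satisfy \eqref{drift} and \eqref{HW}. Its subset $\cP_n^0(\eta_0,\tau)$ consists of the identically distributed samples with standard uniform marginals. The target is always $\eta=1/\kappa$. In lower bounds, $K$ is assumed to exceed a constant that depends on $(\eta_0,\tau)$.

\subsection{Consistency and asymptotic normality}

\begin{theorem}\label{thm:clt}
Assume \eqref{SO} with $\eta<1$, and \eqref{drift} with $s>s_\star$. Let $u=u_n\to0$ satisfy $\sqrt r\,A(u)\to\vartheta\in\mathbb R$ and $r\ge n^\gamma$ for some $\gamma>0$. Choose $\eps=\eps_n$ with $\eps\sqrt r\to0$ and $\eps\sqrt r=n^{-o(1)}$. Then $\widehat N(u,\eps)/r\to1$ in probability and, for every $a<1/(2\eta)$,
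\[
\sqrt r\,(\hat\eta_a-\tilde\eta_a)\xrightarrow{P}0,\qquad
\sqrt r\,(\hat\eta_a-\eta)\xrightarrow{d}\mathcal N\Bigl(\vartheta\,\frac{1-a\eta}{1-a\eta+\tau},\ \frac{\eta^2(1-a\eta)^2}{1-2a\eta}\Bigr).
\]
\end{theorem}

Any $s\ge1/4$ is enough, whatever the values of $\eta<1$ and $\tau$. For the Frank copula, with $\eta=\tau=1/2$, we get $s_\star=1/8$. For the Ali--Mikhail--Haq copula with parameter $-1$, where $\eta=1/3$ and $\tau=2/3$, we get $s_\star=1/7$.

\section{Optimal rates and threshold selection}\label{sec:rates}

In this section $s_\star$ is evaluated at $\eta_0$. Define
\begin{equation}\label{R}
R:=2+\max\Bigl\{\frac1\tau,\ \frac{\eta_0}\tau+\rho,\ 2\rho\Bigr\},\qquad
\Rad:=2+\max\Bigl\{\frac1\tau,\ \frac\rho{1-\eta_0},\ 2\rho\Bigr\}.
\end{equation}

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\eta_0\in(0,1)$, $\tau>0$ and $s\in(0,1]$, and write $\cP_n=\cP_n(\eta_0,\tau,s)$.
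\begin{enumerate}[(i)]
\item There is $c_0>0$ such that, with the infimum over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\hat\eta}\ \sup_{P\in\cP_n}P\bigl(|\hat\eta-\eta|\ge c_0n^{-1/R}\bigr)\ge\frac14 .
\]
\item Let $u=n^{-1/(\delta R)}$. Let $\eps=n^{-1/R}$ if $s>s_\star$, and $\eps=L^{50}n^{-1/R}$ otherwise. Then $\hat\eta=1/\hat\kappa(u,\eps)$ satisfies
\[
\lim_{z\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\cP_n}P\bigl(|\hat\eta-\eta|>z\eps\bigr)=0 .
\]
\end{enumerate}
\end{theorem}

The first term in $R$ gives the Hall--Welsh rate, and it attains the maximum exactly when $s\ge s_\star$. The middle term is strictly the largest exactly when $1-\eta_0<\rho\tau<\eta_0$. That range is non-empty only if $\eta_0>1/2$.

The role of $1/2$ has a simple explanation. Rapid drift is detected through pairs of marginal exceedances at neighbouring times, and such a pair has probability of order $u^2$. A joint exceedance has probability of order $u^{1/\eta}$. If $\eta\le1/2$, the pairs are at least as frequent as the events we wish to count. If $\eta>1/2$, they are rarer. In the middle regime the best threshold is then lower than the classical one, because the marginal correction needs more data.

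This matters for threshold selection. We first define an estimator that uses none of $\eta_0,\tau,s,K$. Put $\eps_j:=2^{-j}e^{-\sqrt L}$ for integers $0\le j\le L$, and let $\tilde\kappa:=\hat\kappa(\eps_0,\eps_0)$. Let $u_j$ be the largest integer power of two not exceeding $(n\eps_j^2)^{-1/\tilde\kappa}$. Let $I_j$ be the closed interval with centre $\hat\kappa(u_j,\eps_j)$ and radius $L\eps_j$. Finally, set
\[
\hat\jmath:=\max\{j:\ I_0\cap\dots\cap I_j\ne\emptyset\},\qquad
\hat\eta_{\mathrm{ad}}:=1/\hat\kappa(u_{\hat\jmath},\eps_{\hat\jmath}).
\]

Call a sequence of estimators \emph{classically adaptive} at $\eta_0$ if, for all $\tau'>0$, all $K$ and all $\gamma<\tau'/(1+2\tau')$,
\[
\sup_{P\in\cP_n^0(\eta_0,\tau')}P\bigl(|\hat\eta-\eta|>n^{-\gamma}\bigr)\to0 .
\]
This says that the threshold is chosen well, up to a factor $n^{o(1)}$ in the error, when the data are identically distributed.

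\begin{theorem}[Price of threshold selection]\label{thm:adapt}
Let $\eta_0\in(0,1)$, $\tau>0$ and $s\in(0,1]$, and write $\cP_n=\cP_n(\eta_0,\tau,s)$.
\begin{enumerate}[(i)]
\item There is a constant $C$ such that
\[
\sup_{P\in\cP_n}P\bigl(|\hat\eta_{\mathrm{ad}}-\eta|>L^Cn^{-1/\Rad}\bigr)\to0 .
\]
In particular, $\hat\eta_{\mathrm{ad}}$ is classically adaptive at every $\eta_0$.
\item If $\hat\eta$ is classically adaptive at $\eta_0$ and $\gamma>1/\Rad$, then
\[
\liminf_{n\to\infty}\ \sup_{P\in\cP_n}P\bigl(|\hat\eta-\eta|>n^{-\gamma}\bigr)\ge\frac14 .
\]
\item If $\eta_0>1/2$ and $s<s_\star$, then $\Rad>R$. In all other cases $\Rad=R$.
\end{enumerate}
\end{theorem}

For example, take $\eta_0=3/4$, $\tau=1$ and $s=1/6$. The rate is $n^{-1/3}$ with known marginals and $n^{-4/13}$ with drifting marginals. It falls to $n^{-1/4}$ if the estimator must also be classically adaptive.

\begin{remark}
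We have not optimised the powers of $L$, and the exact logarithmic factors remain open. The tuning constants serve the proofs and are not recommendations for moderate samples. Serial dependence, and the minimax rate at $\eta=1$, are not treated.
\end{remark}

\section{Basic asymptotic results}\label{sec:basic}

Call a pair $(u,\eps)$ \emph{admissible} if $u\le1/2$ and
\begin{equation}\label{adm}
L^{50}\max\bigl\{k^{-1/2},\ k^{-4s/(1+4s)},\ n^{-2s}\bigr\}\le\eps\le L^{-8}.
\end{equation}
When $q(u)>0$, we measure the local smoothness of the copula by
\[
\beta(u,\eps):=\min_T\ \sup_{|x-1|\vee|y-1|\le4\lambda}\Bigl|\frac{D(ux,uy)}{q(u)}-T(x,y)\Bigr|.
\]
Here $T$ runs over the polynomials of total degree at most three with coefficients in $[-K,K]$. The constant $K$ may be enlarged whenever convenient. The first result needs no regular variation.

\begin{theorem}[Invariance principle]\label{thm:inv}
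Assume \eqref{drift}. There are $C$ and $n_0$, depending only on $K$ and $s$, such that for $n\ge n_0$, every copula $D$ and every admissible $(u,\eps)$ with $q(u)>0$,
\[
\bigl\|\widehat N(u,\eps)-N(u)\bigr\|_2\le C\Bigl\{1+\frac{\sqrt r}L+r\bigl(\eps+\beta(u,\eps)\bigr)\Bigr\}.
\]
Here $\|\cdot\|_2$ is the norm of $L^2(P)$.
\end{theorem}

If the functions $D(u\,\cdot,u\,\cdot)/q(u)$ are bounded in $C^4$ near $(1,1)$, then $\beta=O(\eps)$. When $r\to\infty$, the count $N(u)$ is then recovered to within $o_P(\sqrt r)$ as soon as an $\eps=o(r^{-1/2})$ is admissible, however large the second order bias may be.

The second result explains the last two terms in the maximum in \eqref{adm}. A drifting sample with an exact power law in the joint tail can look like an identically distributed sample with a different index.

\begin{theorem}[Drift imitates bias]\label{thm:conf}
Fix $\eta_0\in(0,1)$ and $s\in(0,1]$. For all large $n$, all $u\in[1/n,1/2]$ and all $\eps\in(0,L^{-2}]$, there are copulas $D_0,D_1$ with the following properties. The constant $C$ depends only on $\eta_0$.
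\begin{enumerate}[(i)]
\item For every $\tau>0$, the copula $D_1$ satisfies \eqref{HW} with $\kappa=\kappa_0$. If $\eps\le u^{\tau/\eta_0}$, then $D_0$ satisfies \eqref{HW} with $\kappa=\kappa_0-\eps$. In both cases $K$ depends only on $(\eta_0,\tau)$.
\item The laws $Q_0,Q_1$ of samples of size $n$ with these copulas and uniform marginals satisfy
\[
\TV(Q_0,Q_1)\le C\eps\,(nu^{\kappa_0})^{1/2}.
\]
\item There is a mixture $\bar Q$ of laws, each with copula $D_1$ and marginals obeying \eqref{drift}, such that
\[
\TV(Q_0,\bar Q)\le\frac2n+Ck\,\eps^{1+1/(4s)}\,\one\{\eps>n^{-2s}\}.
\]
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

We prove the results of Section~\ref{sec:basic} first. Throughout, $n$ is large and the constant $C$ may change from line to line. In the first two lemmas, \eqref{drift} holds and $(u,\eps)$ is admissible.

\begin{lemma}\label{lem:pilot}
We have $6G\le\eps n$. There is an event $\Omega$, determined by the pilot observations, with $P(\Omega^c)\le n^{-2}$, on which
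\begin{equation}\label{pilot}
|x_{i,p}-(1+p\lambda)|\le\frac{3\lambda}{L^2},\qquad
|x_{i,p}-x_{i',p}|\le2KL^2\Bigl(\frac{|i-i'|}n\Bigr)^s
\end{equation}
for all $p$ and all $i,i'$ in a common block. The same bounds hold on $\Omega$ for $y_{i,p}$.
\end{lemma}

\begin{proof}
By the choice of $G$, we have $6G/n\le12L^6\eps^{-1/2}/k$. This is at most $\eps$, because $1/k\le L^{-100}\eps^2$. Put $\zeta:=\lambda/L^2$. Admissibility also gives $k^{-s}\le L^{-12}\eps^{1/4+s}$. Within a block, the right side of \eqref{drift} is therefore at most
\begin{equation}\label{osc}
12KL^8\eps^{-s/2}k^{-s}\le12KL^{-4}\lambda\le\zeta .
\end{equation}

Fix a block and a value of $p$. Let $\bar F$ be the average of $1-F_{1i}$ over the $3G$ pilot indices of the block. By continuity there are points $x^\pm$ with $\bar F(x^\pm)=u(1+p\lambda\pm\zeta)$. The number of pilot exceedances of $x^\pm$ has mean $3Gu(1+p\lambda\pm\zeta)$ and variance at most $6Gu$. Since $Gu\zeta^2\ge L^2$, Bernstein's inequality shows that $x^+<\hat X_p\le x^-$ outside an event of probability $2e^{-L^2/C}$. Let $\Omega$ be the event that this holds for all blocks, all $p$ and both coordinates. Then $P(\Omega^c)\le n^{-2}$, and on $\Omega$
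\[
|\bar F(\hat X_p)/u-(1+p\lambda)|\le\zeta .
\]
Some index of the block thus has $\Lambda_{1i}(\hat X_p)\le\log(2/u)\le L-1$. By \eqref{osc}, none of the values $\Lambda_{1i}(\hat X_p)$ in the block is truncated. All the $x_{i,p}$ are therefore within a factor $e^\zeta$ of $\bar F(\hat X_p)/u$, which gives the first bound. The second follows from \eqref{drift} and $x_{i,p}\le2$.
\end{proof}

\begin{lemma}\label{lem:moments}
Conditionally on the pilot observations, on $\Omega$, we have $\|\hat\mu_{\alpha,t}-\mu_{\alpha,t}\|_2\le C\eps$ for all $\alpha,t\in\cT$.
\end{lemma}

\begin{proof}
All expectations are conditional. Write $\xi_{l,i}=z_{l,i}+e_{l,i}$ with $z_{l,i}=E\xi_{l,i}$. Then $0\le z_{l,i}\le2$ and $Ee_{l,i}^2\le2/u$. The means obey the second bound in \eqref{pilot}, and $\mu_{\alpha,t}$ is the average of $z_{1,i}z_{2,i}z_{3,i}$. For each $\sigma$ the vectors $\xi_l^{\sigma+l}$, $l=1,2,3$, involve disjoint sets of observations and are independent. Also $m\ge n/12$ and $J+1\le CL$.

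\emph{Bias.} If all triples $(j_1,j_2,j_3)$ were retained, the mean of \eqref{muhat} would be
\[
\frac1m\sum_g\frac13\sum_\sigma\prod_lz_{l,(g,\sigma+l)} .
\]
Fix $g$ and write $z_{l,(g,\sigma)}=\bar z_l+d_{l,\sigma}$ with $\sum_\sigma d_{l,\sigma}=0$. Then $|d_{l,\sigma}|\le2\wedge CL^2n^{-s}$. The terms linear in $d$ cancel in both
\[
\frac13\sum_\sigma\prod_lz_{l,(g,\sigma+l)}\qquad\text{and}\qquad\frac13\sum_\sigma\prod_lz_{l,(g,\sigma)} .
\]
These two averages therefore differ by at most $CL^4n^{-2s}\le C\eps$.

For $j<J$ the operator $\Delta_j$ compares values in a run of length $2^{j+1}$, which lies in one block. Hence $\|\Delta_jz_l^\sigma\|_\infty\le CL^2(2^j/n)^s$. Each omitted triple thus contributes at most $CL^6M^{-2s}$ to the mean. Together they contribute at most
\[
CL^9M^{-2s}\le CL^{21}(k\eps)^{-4s}\le C\eps,
\]
because \eqref{adm} gives $(k\eps)^{-4s}\le L^{-50}\eps$.

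\emph{Variance.} Fix $\sigma$ and a retained triple, and omit the superscripts. The centred version of $m^{-1}\sum_g\prod_l(\Delta_{j_l}\xi_l)_g$ is the sum, over non-empty $B\subset\{1,2,3\}$, of
\[
Z_B=\frac1m\sum_gb_g\prod_{l\in B}(\Delta_{j_l}e_l)_g ,
\]
where the $b_g$ are constants with $|b_g|\le4$. The matrix $\Delta_j$ is an orthogonal projection with diagonal entries at most $2^{-j}$. Hence $(\Delta_je_l)_g$ has variance at most $2/(u2^j)$. It is independent of $(\Delta_je_l)_{g'}$ if $|g-g'|\ge2^{j+1}$. Using independence across $l$, we obtain
\[
EZ_B^2\le\frac Cn\,\min_{l\in B}2^{j_l}\,\prod_{l\in B}\frac1{u2^{j_l}} .
\]
Put $\nu_l:=n/2^{j_l}\ge1$ and relabel so that $\nu_1\ge\nu_2\ge\nu_3$. For every $B$,
\[
EZ_B^2\le\frac Ck\Bigl(1\vee\frac{\nu_2}k\Bigr)\Bigl(1\vee\frac{\nu_3}k\Bigr).
\]
Note that $\nu_l>k$ forces $j_l<J$, because $2^Ju\ge1$. If $\nu_3\le k<\nu_2$, the definition of $\mathcal J$ gives $\nu_2\le M$. If $\nu_3>k$, it gives $\nu_2^2\nu_3\le M^2$. In that case $\nu_3\le M\le k^2$, so that
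\[
\nu_2\nu_3/k^2\le\nu_2\sqrt{\nu_3}/k\le M/k .
\]
In all cases $EZ_B^2\le C(1/k+M/k^2)\le C\eps^2/L^6$. Summing at most $CL^3$ standard deviations completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:inv}]
By Lemma~\ref{lem:pilot}, the discarded observations contribute to $N(u)$ a binomial variable with mean at most $r\eps$. Its norm is at most $1+2r\eps$. It is therefore enough to compare $\sum_t\hat w_tS_t$ with the part $N'$ of $N(u)$ that comes from the working indices. The other half is treated in the same way. The difference is bounded by $3n$, so the event $\Omega^c$ contributes at most $3$ to its norm. We now condition on the pilot observations and work on $\Omega$.

The ten points of $\cT$ form the standard interpolation lattice for cubics in two variables. Let $\ell_{t'}$, $t'\in\cT$, be its Lagrange basis. By \eqref{pilot},
\[
\frac1{3m}\sum_{i\text{ working}}\ell_{t'}\Bigl(\frac{x_{i,t_1}-1}\lambda,\frac{y_{i,t_2}-1}\lambda\Bigr)=\one\{t=t'\}+O(L^{-2}).
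\]
Inverting this matrix gives weights $w_t^*=\one\{t=0\}+O(L^{-2})$ such that
\[
\sum_tw_t^*\,\frac1{3m}\sum_iT(x_{i,t_1},y_{i,t_2})=T(1,1)\quad\text{for every cubic }T .
\]
Equivalently, $\sum_tw_t^*\mu_{\alpha,t}=1$ for all $\alpha$. The vector $w^*$ is feasible in \eqref{weights}, and feasible vectors have $\ell^1$-norm at most $2$. With $\mathcal E:=\max_{\alpha,t}|\hat\mu_{\alpha,t}-\mu_{\alpha,t}|$, the minimality of $\hat w$ gives
\begin{equation}\label{residual}
\max_\alpha\Bigl|\sum_t\hat w_t\mu_{\alpha,t}-1\Bigr|\le4\mathcal E .
\end{equation}

Let $T(x,y)=\sum_\alpha T_\alpha x^{\alpha_1}y^{\alpha_2}$ attain $\beta=\beta(u,\eps)$. Then $|T(1,1)-1|\le\beta$, and
\[
ES_t=\sum_iD(ux_{i,t_1},uy_{i,t_2})=3mq(u)\Bigl\{\sum_\alpha T_\alpha\mu_{\alpha,t}+O(\beta)\Bigr\},\qquad EN'=3mq(u).
\]
We decompose
\begin{align*}
\sum_t\hat w_tS_t-N'={}&\Bigl\{\sum_t\hat w_tES_t-EN'\Bigr\}+\bigl\{S_0-N'-E(S_0-N')\bigr\}\\
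&+\sum_t(\hat w_t-\one\{t=0\})(S_t-ES_t).
\end{align*}
By \eqref{residual}, the first term is at most $Cr(\mathcal E+\beta)$ in absolute value. By Lemma~\ref{lem:moments}, its norm is at most $Cr(\eps+\beta)$.

The $i$-th indicators in $S_0$ and $N'$ agree almost surely unless $|(U_i\vee V_i)/u-1|\le\lambda$. The variance of the second term is thus at most
\[
n\{q(u+u\lambda)-q(u-u\lambda)\}\le Cr(\lambda+\beta).
\]
Finally, $\operatorname{Var}S_t\le ES_t\le Cr(1+\beta)$, so the third term has norm at most $C\sqrt{r(1+\beta)}/L$. The theorem follows from $\lambda\le L^{-2}$ and $\sqrt{r\beta}\le1+r\beta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:conf}]
Write $\kappa=\kappa_0>1$.

\emph{The copulas.} Let $f$ be absolutely continuous on $[0,1/2]$, with $f(0)=0$ and $0\le f'\le1/8$. Define a law on the unit square as the sum of four parts, where $0<z<1/2$:
\begin{enumerate}[(a)]
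\item mass $f'(z)\,dz$ at the point $(z,z/4)$;
\item mass $\{1-f'(z)\}\,dz$, spread uniformly on $\{z\}\times(1/8,1)$;
\item mass $\{1/4-f'(z)\}\,dz$, spread uniformly on $(1/2,1)\times\{z/4\}$;
\item mass $3/8+f(1/2)$, spread uniformly on $(1/2,1)\times(1/8,1)$.
\end{enumerate}
Both marginals are uniform, and the distribution function equals $f(x\wedge4y)$ on $[0,1/8]^2$.

Fix a smooth non-decreasing function $g$ with $g(t)=0$ for $t\le0$ and $g(t)=\sqrt t$ for $t\ge1$. Both $g$ and $g^2$ have bounded derivatives. With $t=t(z):=\log(u/z)$, put
\[
f_1(z):=z^\kappa/20,\qquad f_0(z):=f_1(z)\exp\{\eps g(t)^2\}.
\]
The two functions agree for $z\ge u$. For small $\eps$, both derivatives are non-negative and at most $e^\eps\kappa z^{\kappa-1-\eps}/20\le1/8$. Let $D_1$ and $D_0$ be the corresponding copulas.

\emph{Proof of (i).} For $D_1$ take $c(x,y)=(x\wedge4y)^\kappa/20$. For $D_0$ take $c(x,y)=u^\eps(x\wedge4y)^{\kappa-\eps}/20$. On $[1/2,3/2]^2$ we have $x\wedge4y=x$, and $u^\eps\to1$. This gives the last two conditions in \eqref{HW}. For large $K$ the first need only be checked on $[0,1/8]^2$, where $D_1$ equals its function $c$. For $D_0$,
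\[
\frac{f_0(z)}{u^\eps z^{\kappa-\eps}/20}=\exp\{\eps(g(t)^2-t)\}.
\]
The exponent vanishes for $t\ge1$. For $-L\le t<1$, its absolute value is at most $\eps(1+|t|)\le1$. The ratio is therefore $1+O(\eps e^{-\delta t})=1+O(\eps u^{-\delta}z^\delta)$. Since $x\wedge4y\le x\vee y$, this proves (i).

\emph{Proof of (ii).} For $z<u$ we have $|f_0'/f_1'-1|\le C\eps(1+t)e^{\eps t}$. The $\chi^2$-divergence for one observation is thus at most
\[
\int_0^u(f_0'-f_1')^2\Bigl(\frac1{f_1'}+16\Bigr)dz\le C\eps^2u^\kappa .
\]
The quantity $1+\chi^2$ is multiplicative over independent observations, and $\TV\le1\wedge\sqrt{\chi^2}$. This proves (ii).

\emph{Proof of (iii): matching one observation.} Let $\Theta=\cos\Phi$ with $\Phi$ uniform on the circle. Near $h=0$, the function
\[
\log E(1+\Theta h)^\kappa=\tfrac14\kappa(\kappa-1)h^2+O(h^4)
\]
is analytic. It is therefore the square of an analytic function $\varphi$ with $\varphi(0)=0$ and $\varphi'(0)>0$. Define
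\[
h(z):=\varphi^{-1}\Bigl(\sqrt\eps\,g\bigl(t(z\vee n^{-2})\bigr)\Bigr),\qquad
H_\theta(z):=z\{1+\theta h(z)\},\quad|\theta|\le1 .
\]
Then $h=0$ on $[u,\infty)$, and almost everywhere on $(0,u)$
\begin{equation}\label{hbound}
|h(z)|+|zh'(z)|\le C\sqrt{\eps\{1+t(z)\wedge2L\}}=o(1).
\end{equation}
So $H_\theta$ is an increasing bijection of $(0,\infty)$ that fixes every $z\ge u$. For $(U,V)\sim D_1$, put
\[
X:=1-H_\theta^{-1}(U),\qquad Y:=1-H_\theta^{-1}(4V)/4 .
\]
This pair has copula $D_1$. Its marginal tails are $P(X>1-z)=H_\theta(z)$ and $P(Y>1-z)=H_\theta(4z)/4$. The law $P_\theta$ of $(1-X,1-Y)$ again has the form (a)--(d). Part (d) is unchanged, and the first three densities are
\begin{equation}\label{three}
(f_1\circ H_\theta)',\qquad H_\theta'-(f_1\circ H_\theta)',\qquad H_\theta'/4-(f_1\circ H_\theta)' .
\end{equation}
The function $h$ was chosen so that
\[
EH_\Theta(z)=z,\qquad Ef_1(H_\Theta(z))=f_1(z)\,e^{\varphi(h(z))^2}=f_0(z)\qquad(n^{-2}\le z\le1/2).
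\]
Hence the mixture $\bar P:=EP_\Theta$ agrees with the law $D_0$ except where $z<n^{-2}$. Each law gives that set mass at most $2n^{-2}$. Identifying a sample with its reflection $(1-X_i,1-Y_i)$, we get
\begin{equation}\label{onepoint}
\TV(Q_0,\bar P^{\otimes n})\le2/n .
\end{equation}

Let $p_\theta:=dP_\theta/d\bar P$. At $\theta=0$ the last two densities in \eqref{three} are at least $1/8$. The first equals $f_1'\,(1+\theta h)^{\kappa-1}H_\theta'$. By \eqref{hbound}, $|p_\theta-1|\le C\sqrt{\eps(1+t)}$ on the parts (a)--(c) with $z<u$, and $p_\theta=1$ elsewhere. Since $\int_0^u(1+t(z))\,dz=2u$,
\begin{equation}\label{Gamma}
\Gamma(\theta,\theta'):=\int(p_\theta-1)(p_{\theta'}-1)\,d\bar P\quad\text{satisfies}\quad|\Gamma|\le Cu\eps .
\end{equation}

\emph{Proof of (iii): a H\"older prior.} Let $\ell:=\lceil n\eps^{1/(2s)}\rceil\le n$, and let $\Phi_0,\Phi_1,\dots$ be independent and uniform on the circle. Let $\omega_b\in[0,2\pi)$ be $\Phi_{b+1}-\Phi_b$ reduced modulo $2\pi$. For $i=b\ell+j+1$ with $0\le j<\ell$, put
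\[
\Theta_i:=\cos(\Phi_b+j\omega_b/\ell).
\]
As $\Phi_b$ is independent of $\omega_b$, every $\Theta_i$ has the law of $\Theta$. Moreover
\[
|\Theta_i-\Theta_{i'}|\le2\wedge(2\pi|i-i'|/\ell)\le2\pi(|i-i'|/\ell)^s .
\]
Let $\bar Q$ be the mixture of the laws $\bigotimes_iP_{\Theta_i}$. Under each of them, \eqref{hbound} gives
\[
|\Lambda_{ji}-\Lambda_{ji'}|\le C\sqrt{\eps L}\,(|i-i'|/\ell)^s\le C\sqrt L\,(|i-i'|/n)^s,
\]
so \eqref{drift} holds.

If $\eps\le n^{-2s}$, then $\ell=1$ and the $\Theta_i$ are independent. Thus $\bar Q=\bar P^{\otimes n}$, and \eqref{onepoint} applies. Otherwise $\ell\le2n\eps^{1/(2s)}$. With an independent copy $(\Theta_i')$,
\[
1+\chi^2(\bar Q\,\|\,\bar P^{\otimes n})=E\prod_i\{1+\Gamma(\Theta_i,\Theta_i')\}\le E\exp\sum_bW_b,
\]
where $W_b$ is the sum of $\Gamma(\Theta_i,\Theta_i')$ over $b\ell<i\le n\wedge(b+1)\ell$. The inequality is valid because $1+\Gamma=\int p_\theta p_{\theta'}\,d\bar P\ge0$. Each $W_b$ is centred, because $Ep_{\Theta_i}=1$, and $|W_b|\le C\ell u\eps$ by \eqref{Gamma}. The $W_b$ with even $b$ are independent, and so are those with odd $b$. The Cauchy--Schwarz inequality and Hoeffding's lemma give
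\[
1+\chi^2\le\exp(Cn\ell u^2\eps^2)\le\exp\bigl\{C(k\eps^{1+1/(4s)})^2\bigr\}.
\]
Together with \eqref{onepoint}, this proves (iii).
\end{proof}

Both subsections below use the following identities. If $v=b\,(n\eps^2)^{-\eta}$ with $b>0$ and $\eta<1$, then
\begin{equation}\label{curve}
nv\eps^2=b\,(n\eps^2)^{1-\eta},\qquad
nv\eps^{1+1/(4s)}=b\,\bigl(n\eps^{2+\rho/(1-\eta)}\bigr)^{1-\eta},\qquad
n^{2s}\eps=(n\eps^{2+2\rho})^{2s}.
\end{equation}
The first inequality in \eqref{adm} holds at level $v$ as soon as these three quantities exceed a fixed power of $L$, which depends on $s$.

\subsection{Proofs for Section~\ref{sec:est}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:clt}]
Put $\kappa=1/\eta$ and $\delta=\tau/\eta$. By \eqref{SO}, $x^\kappa q(u/x)/q(u)=1+O(|A(u)|)$ uniformly in $x\in[1,2]$. Also $|A(u/2)|\le2^{-\delta/2}|A(u)|$ for small $u$. Multiplying along dyadic levels gives, for all small $u$,
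\begin{equation}\label{chain}
\sup_{x\ge1}\Bigl|x^\kappa\frac{q(u/x)}{q(u)}-1\Bigr|\le C|A(u)| .
\end{equation}
In particular $q(u)\asymp u^\kappa$. By regular variation, we also have $\sup_{x\ge1}|A(u/x)|\le C|A(u)|$.

\emph{Reduction to known marginals.} We have $|A(u)|=u^{\delta+o(1)}$ and $\sqrt r\,A(u)=O(1)$. Hence $r\le n^{2\tau/(1+2\tau)+o(1)}$, and so $\eps\ge n^{-1/(2+1/\tau)-o(1)}$. The assumption $s>s_\star$ says exactly that
\[
1/\tau>\max\{\rho/(1-\eta),\,2\rho\}.
\]
Uniformly in $v\in[u/L,u]$, we have $v=(n\eps^2)^{-\eta}n^{o(1)}$. The three quantities in \eqref{curve} therefore exceed a positive power of $n$. Since also $\eps\le n^{-\gamma/2}$, all the pairs $(v,\eps)$ are admissible.

Take for $T$ the cubic Taylor polynomial of $c$ at $(1,1)$. Since $\Psi$ is continuous and $\Psi(1,1)=0$, we get uniformly in $v$
\[
\beta(v,\eps)\le C\eps+o(|A(v)|)=o(r^{-1/2}).
\]
Theorem~\ref{thm:inv}, \eqref{chain} and $r\ge n^\gamma$ now give
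\[
\sup_{1\le x\le L}x^{\kappa/2}\,\bigl\|\widehat N(u/x,\eps)-N(u/x)\bigr\|_2=o(\sqrt r).
\]
In particular $\widehat N(u,\eps)/r\to1$ in probability. As $a<\kappa/2$, the numerator and denominator of $\hat\eta_a$ differ by $o_P(\sqrt r)$ from those of $\tilde\eta_a$, which we call $I$ and $B$.

\emph{The limit law.} Put $Z_i:=u/(U_i\vee V_i)$ and $g_a(z):=(z^a-1)/a$, with $g_0=\log$. Then $I-\eta B=\sum_i\psi_n(Z_i)$, where
\[
\psi_n(z):=\one\{z\ge1\}\bigl[(1-a\eta)g_a(z\wedge L)-\eta+\eta L^a\one\{z\ge L\}\bigr].
\]
Given $Z_i\ge1$, the variable $Z_i$ has tail $\bar G(x):=q(u/x)/q(u)\le2x^{-\kappa}$. It converges in law to a Pareto variable $Z$ of index $\kappa$. The conditional absolute moments of $\psi_n(Z_i)$ of order $p$ are bounded whenever $p>2$ and $pa<\kappa$. The limit $(1-a\eta)g_a(Z)-\eta$ has mean zero and variance $\eta^2/(1-2a\eta)$. By Lyapunov's theorem,
\[
r^{-1/2}\{I-\eta B-E(I-\eta B)\}\xrightarrow{d}\mathcal N\bigl(0,\eta^2/(1-2a\eta)\bigr).
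\]
The same moment bounds give $B/r\to1/(1-a\eta)$ in probability. Finally,
\[
r^{-1}E(I-\eta B)=(1-a\eta)\int_1^L\bar G(x)x^{a-1}dx-\eta+\eta L^a\bar G(L).
\]
The right side vanishes if $\bar G(x)$ is replaced by $x^{-\kappa}$. By \eqref{SO}, \eqref{chain} and dominated convergence, its ratio to $A(u)$ tends to
\[
(1-a\eta)\int_1^\infty x^{a-\kappa-1}\,\frac{1-x^{-\delta}}{\eta\tau}\,dx=\frac1{1-a\eta+\tau}.
\]
Since $\tilde\eta_a-\eta=(I-\eta B)/B$, both assertions follow from Slutsky's lemma.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rates}}

Constants may now depend on $(\eta_0,\tau,s,K)$. For $1/n\le u\le u_0$, with $u_0$ a small constant, we have $r\asymp nu^{\kappa_0}$ uniformly over $\cP_n$. Note also that $|1/\hat\kappa-\eta|\le|\hat\kappa-\kappa|$.

\begin{lemma}\label{lem:two}
If $(u,\eps)$ is admissible, $u\le u_0$ and $0<z\le1$, then uniformly over $\cP_n$
\[
P\bigl(|\hat\kappa(u,\eps)-\kappa|>z\bigr)\le Cz^{-2}(\eps+u^\delta+r^{-1/2})^2 .
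\]
\end{lemma}

\begin{proof}
We may assume $r\ge1$. Let $v\in\{u,2u\}$; both levels are admissible. By \eqref{HW}, $q(v)=c(1,1)v^\kappa\{1+O(u^\delta)\}$. The cubic Taylor polynomial of $c/c(1,1)$ shows that $\beta(v,\eps)\le C(\eps+u^\delta)$. Theorem~\ref{thm:inv} and the bound $\operatorname{Var}N(v)\le nq(v)$ give
\[
\Bigl\|\frac{\widehat N(v,\eps)}{n\,c(1,1)v^\kappa}-1\Bigr\|_2\le C(\eps+u^\delta+r^{-1/2}).
\]
If both relative errors are at most $z/10$, then $|\hat\kappa-\kappa|\le z$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:minimax}]
Let $u=n^{-1/(\delta R)}$ and $\eps_*=n^{-1/R}=u^\delta$. Then $1/n\le u\to0$, and
\begin{equation}\label{balance}
nu^{\kappa_0}\eps_*^2=n^{1-(2+1/\tau)/R},\qquad
k\eps_*^{1+1/(4s)}=n^{1-(2+\eta_0/\tau+\rho)/R},\qquad
n\eps_*^{1/(2s)}=n^{1-(2+2\rho)/R}.
\end{equation}
By the definition of $R$, all three quantities are at least one, and at least one of them equals one.

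(i) Apply Theorem~\ref{thm:conf} with $\eps=c_1\eps_*$, where $c_1\in(0,1)$ is small. Then $Q_0$, $Q_1$ and all the components of $\bar Q$ belong to $\cP_n$. If the first quantity in \eqref{balance} equals one, then $\TV(Q_0,Q_1)\le1/2$. If the second or third does, then $\TV(Q_0,\bar Q)\le1/2$. The indices under the two hypotheses differ by
\[
(\kappa_0-\eps)^{-1}-\kappa_0^{-1}\ge\eta_0^2\eps .
\]
The two error probabilities of any test sum to at least $1/2$. So every estimator errs by at least $\eta_0^2\eps/2$ with probability at least $1/4$ under one of the hypotheses, and hence under some member of $\cP_n$.

(ii) The quantity $k\eps_*^2$ exceeds a positive power of $n$, because $R>2+\eta_0/\tau$. By \eqref{balance}, the pair $(u,L^{50}\eps_*)$ is therefore admissible. If $s>s_\star$, the last two quantities in \eqref{balance} are positive powers of $n$, so $(u,\eps_*)$ is admissible as well. In both cases $u^\delta+r^{-1/2}\le C\eps_*$, and Lemma~\ref{lem:two} gives the result.
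\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:adapt}]
We start with (iii). The middle term in $R$ is a strict convex combination:
\[
\frac{\eta_0}\tau+\rho=\eta_0\cdot\frac1\tau+(1-\eta_0)\cdot\frac\rho{1-\eta_0}.
\]
Hence $R\le\Rad$, with strict inequality exactly when $\rho/(1-\eta_0)>\max\{1/\tau,2\rho\}$. This is equivalent to $\eta_0>1/2$ and $s<s_\star$.

(i) The pair $(\eps_0,\eps_0)$ is admissible for large $n$, and at this level $r=n^{1-o(1)}$. Every positive power of $\eps_0$ is $o(1/L)$. By Lemma~\ref{lem:two}, the event $\{|\tilde\kappa-\kappa_0|\le2/L\}$ has probability tending to one, uniformly over $\cP_n$.

Put $\bar\eps:=L^{C_1}n^{-1/\Rad}$, and let $j^*$ be the last index with $\eps_j\ge\bar\eps$. Since $\Rad>2$, we have $\eps_{j^*}<2\bar\eps$. On the event above, for each $j\le j^*$, the level $u_j$ lies within a fixed factor of $(n\eps_j^2)^{-\eta_0}$. It is a power of two, so it belongs to a deterministic set of bounded size.

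Consider any level $v$ in that set. Then $v\to0$ and $nq(v)\asymp\eps_j^{-2}$. Because $\Rad\ge2+1/\tau$,
\[
v^\delta\le C(n\eps_j^2)^{-\tau}\le C\eps_j .
\]
Also $n\eps_j^{R'}\ge L^{C_1}$ for every $R'\le\Rad$. By \eqref{curve} with $\eta=\eta_0$, the pair $(v,\eps_j)$ is admissible if $C_1$ is large enough. Lemma~\ref{lem:two} gives
\[
P\bigl(|\hat\kappa(v,\eps_j)-\kappa|>L\eps_j\bigr)\le CL^{-2}.
\]
There are $O(L)$ pairs $(v,j)$. So, with probability tending to one, $\kappa\in I_j$ for all $j\le j^*$. In that case $\hat\jmath\ge j^*$ and $I_{\hat\jmath}$ meets $I_{j^*}$. The error is then at most $3L\eps_{j^*}\le6L\bar\eps$. Classical adaptivity is the case $s=1$, in which $\Rad=2+1/\tau$.

(ii) If $\Rad=R$, apply Theorem~\ref{thm:minimax}(i). Otherwise $\Rad=2+\rho/(1-\eta_0)>2$. Choose $\gamma_1$ with $1/\Rad<\gamma_1<\gamma\wedge\frac12$. The inequality $\gamma_1\Rad>1$ is equivalent to $1-\gamma_1(2+\rho)<\eta_0(1-2\gamma_1)$. We can therefore choose $\theta>0$ with
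\begin{equation}\label{theta}
1-\gamma_1(2+\rho)<\theta<\eta_0(1-2\gamma_1).
\end{equation}
Apply Theorem~\ref{thm:conf} with $u=n^{-\theta}$ and $\eps=n^{-\gamma_1}$. Since $2+\rho=1+1/(4s)$, the first inequality in \eqref{theta} gives $k\eps^{1+1/(4s)}\to0$. Hence $\TV(Q_0,\bar Q)\to0$.

Put $\tau':=\eta_0\gamma_1/\theta$. Then $\eps=u^{\tau'/\eta_0}$, so $Q_0\in\cP_n^0(\eta_0,\tau')$ for a suitable constant $K$. The second inequality in \eqref{theta} says that $\gamma_1<\tau'/(1+2\tau')$. A classically adaptive estimator therefore satisfies
\[
\hat\eta=(\kappa_0-\eps)^{-1}+o_P(\eps)
\]
under $Q_0$, and hence also under $\bar Q$. Every component of $\bar Q$ belongs to $\cP_n(\eta_0,\tau,s)$ and has index $\eta_0$. Consequently
\[
\sup_{P\in\cP_n}P\bigl(|\hat\eta-\eta|>\eta_0^2n^{-\gamma_1}/2\bigr)\to1 .
\]
Since $\gamma_1<\gamma$, this proves (ii).
\end{proof}

\end{document}
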